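# WHEN A VANISHING BRIDGE NEEDS NO PERTURBATION THEORY: A SHORT PROOF OF THE WEAK-BRIDGE LIMIT FOR SPECTRAL POSITIONAL ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral positional encodings often describe a graph by its $k$ lowest positive Laplacian modes. Anonymous (2026) showed that attaching a second graph through a bridge of weight $\varepsilon$ alters this description on the old nodes even as $\varepsilon\to0^+$, and computed the limit exactly. Their proof splits a double zero eigenvalue by analytic perturbation theory and treats the other modes with a contour integral. We prove the same theorem, under the same hypotheses, from the spectral theorem and the Bolzano–Weierstrass theorem alone. We put back the zero mode that the encoding discards, pass to the limit, and subtract that mode again. The argument applies unchanged to arbitrary vanishing couplings, and it also shows that the discrepancy stays positive without any spectral-gap assumption.

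## 1 INTRODUCTION

Graph models commonly take low-frequency Laplacian eigenvectors as positional inputs. These vectors depend on the whole graph, so they can change on old nodes when new nodes arrive. Does the change disappear when the new nodes are attached very weakly?

The main theorem of Anonymous (2026, Theorem 2) says that it does not. Joining connected graphs $G$ and $H$ by a light edge creates a *bridge mode* with a small positive eigenvalue, and this mode takes one of the $k$ available positions. The theorem gives the limit of the selected projector on $G$ and its distance from the original projector.

The apparent difficulty is that the selection rule cuts through a closing gap. It keeps the bridge mode and discards the zero mode, although their eigenvalues merge in the limit. The original proof separates these two modes by a first-order expansion, then uses a second argument for the remaining $k-1$ modes.

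Our contribution is a proof that needs neither step. The discarded zero mode is known exactly for every $\varepsilon$: it is the normalized vector of square-root degrees. Once it is put back, the closing gap lies inside the selected set, and a limit of eigenbases handles all $k+1$ modes together. We never compute the bridge mode or its eigenvalue. Section 3 states the theorem, and Appendix A.1 contains the entire proof.

## 2 WEAK-BRIDGE EXTENSIONS

We use the setting and notation of Anonymous (2026).

### 2.1 Laplacians and their zero modes

Let $G$ and $H$ be disjoint finite undirected graphs on $n_G,n_H\ge2$ nodes. Both have nonnegative weights and no self-loops. Each is connected through edges of positive weight, so all degrees are positive. From the adjacency matrix $A_G$ and degree matrix $D_G=\operatorname{diag}(d_s)$, define

$$L_G=I-D_G^{-1/2}A_GD_G^{-1/2},\qquad v_G=\mathbf 1^\top D_G\mathbf 1,\qquad q_G=\frac{D_G^{1/2}\mathbf 1}{\sqrt{v_G}},\tag{1}$$

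and likewise for other graphs. The standard identity

$$x^\top L_Gx=\frac12\sum_{s,t}(A_G)_{st}\left(\frac{x_s}{\sqrt{d_s}}-\frac{x_t}{\sqrt{d_t}}\right)^2\tag{2}$$

shows that, for any such connected graph, $L_G$ is positive semidefinite and its kernel is spanned by the unit vector $q_G$.

Complete $q_G$ to an orthonormal eigenbasis $q_G,u_1^G,\dots,u_{n_G-1}^G$ with eigenvalues $0<\mu_1(G)\le\dots\le\mu_{n_G-1}(G)$, and put

$$\Pi_r^+(G)=\sum_{i=1}^r u_i^G(u_i^G)^\top,\qquad \Pi_0^+(G)=0.\tag{3}$$

Fix a budget $1\le k\le n_G-1$. The *reference-gap assumption* is that $\mu_k(G)<\mu_{k+1}(G)$ if $k<n_G-1$. It makes $\Pi_k^+(G)$ independent of the eigenbasis.

### 2.2 Comparison on old nodes

Form $J_\varepsilon$ by adding an edge of weight $\varepsilon>0$ between a fixed node of $G$ and a fixed node of $H$. This graph is connected and has $n=n_G+n_H$ nodes. Write $L_\varepsilon$ and $q_\varepsilon$ for its Laplacian and zero mode, computed with the updated degrees. List the nodes of $G$ first, let $R_G=[I_{n_G}\ 0]$, and set

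$$\Delta_k(G,J_\varepsilon)=\frac{\|\Pi_k^+(G)-R_G\Pi_k^+(J_\varepsilon)R_G^\top\|_F}{\sqrt k},\qquad \alpha=\frac{v_H}{v_G+v_H}.\tag{4}$$

The uncoupled Laplacian $L_0=L_G\oplus L_H$ has two zero eigenvalues. Denote the others, with multiplicity, by $0<\beta_1\le\dots\le\beta_{n-2}$.

## 3 RESTORING THE ZERO MODE

### 3.1 The limit comes from a difference of two projectors

**Theorem 1 (Weak-bridge limit; Anonymous, 2026, Theorem 2)** *In the setting of Section 2, assume the reference gap and, if $k>1$, the gap $\beta_{k-1}<\beta_k$. Let $r_+$ count those of $\beta_1,\dots,\beta_{k-1}$ that come from $G$, with multiplicity, so that $r_+=0$ if $k=1$. Then, as $\varepsilon\to0^+$,*

$$R_G\Pi_k^+(J_\varepsilon)R_G^\top\longrightarrow\Pi_{r_+}^+(G)+\alpha\,q_Gq_G^\top,\tag{5}$$

$$\Delta_k(G,J_\varepsilon)\longrightarrow\sqrt{\frac{k-r_++\alpha^2}{k}}>0.\tag{6}$$

**Proof sketch.** Every limit of ordered orthonormal eigenbases of $L_\varepsilon$ is such an eigenbasis of $L_0$. By the gap, the projector onto its first $k+1$ vectors has $G$-block $\Pi_{r_+}^+(G)+q_Gq_G^\top$. The first vector is the limit of $q_\varepsilon$ and contributes $(1-\alpha)q_Gq_G^\top$. Subtraction gives (5), and counting eigenvalues gives (6). The full proof is in Appendix A.1.

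This also explains the constant $\alpha$. The direction $q_G$ has total weight one in the two lowest limiting modes. The discarded mode carries away the volume fraction of $G$, so the volume fraction of $H$ remains.

### 3.2 What the argument removes

Table 1 compares our proof with the original, which is the only earlier proof we know of.

Table 1: Ingredients of the two proofs.

| Task | Anonymous (2026, Appendix A.2) | This paper |
|---|---|---|
| Dependence on $\varepsilon$ | Analytic matrix family and eigenbranches | Entrywise convergence |
| Bridge mode | Differentiate a generalized eigenproblem, solve a reduced $2\times2$ problem, transform back and normalize | Subtract $q_\varepsilon q_\varepsilon^\top$ |
| Other selected modes | Eigenvalue continuity, contour integral, uniform resolvent convergence | One convergent subsequence, for all modes |
| General results used | Spectral theorem, analytic perturbation theory, resolvent calculus | Spectral theorem, Bolzano–Weierstrass |

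In particular, we do not assume continuity of eigenvalues or of spectral projectors. The subsequence argument proves what is needed of both.

### 3.3 General couplings and tied eigenvalues

The proof uses only two properties of $J_\varepsilon$: it is connected, and its adjacency matrix tends to $A_G\oplus A_H$. Theorem 1 therefore holds for every family of undirected, nonnegatively weighted graphs with these properties. For example, there may be many bridges whose weights vanish at unrelated rates.

The gaps are used to identify the limit, but the discrepancy stays positive without them.

**Proposition 2 (Non-recovery without gaps)** *Drop both gap assumptions, and form each projector in (4) from any ordered orthonormal eigenbasis. Then*

$$\liminf_{\varepsilon\to0^+}\Delta_k(G,J_\varepsilon)\ge\sqrt{\frac{1+\alpha^2}{k}}.\tag{7}$$

Equality holds whenever Theorem 1 applies with $r_+=k-1$. The proposition is proved in Appendix A.2 and is not used for Theorem 1.

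## 4 RELATED WORK

**Graph extension and spectral selection.** The problem, the discrepancy $\Delta_k$, and the statement of Theorem 1 are due to Anonymous (2026). Our final step, from (5) to (6), is essentially their orthogonality calculation. The simplification lies in the proof of (5).

**Weakly coupled graphs.** Identifying a two-cluster vector by orthogonality to the trivial mode is standard in spectral clustering (von Luxburg, 2007, Section 5.3). The closest precedent we know for our subtraction is the proof of Proposition 1 in Lefèvre et al. (2023). They attach one pendant node by a vanishing edge and find the limiting Fiedler vector of the unnormalized Laplacian, using Weyl's inequality, the Dirichlet form, and orthogonality to constants. We use the same orthogonality at the level of projectors, which covers every budget $k$ without isolating the Fiedler vector.

**Limits of invariant subspaces.** Spectral subspaces are usually controlled through resolvents (Kato, 1995) or $\sin\Theta$ bounds (Davis & Kahan, 1970). Bhattacharya (2021) applies bounds of the latter type to the Laplacian null space when components are joined. We instead extract a convergent subsequence of orthogonal matrices. This device is classical, and Horn & Johnson (2013, Chapter 2) use its unitary form to prove continuity of eigenvalues. Our observation is that this device, with the first column fixed to be $q_\varepsilon$, already yields the whole theorem.

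## 5 CONCLUSION

The weak-bridge limit is the old-node block of a spectral projector of the uncoupled graph, minus one explicit rank-one term. Seen this way, it has a short proof with no perturbation expansion. The proof is qualitative, as is the theorem. It gives no convergence rate, and it bypasses the bridge-eigenvalue expansion that the original proof obtains along the way.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

All hypotheses appear in Sections 2 and 3, and all proofs appear in Appendix A. No claim depends on numerical computation.

# A PROOFS AND AN EXAMPLE

### A.1 Proof of Theorem 1

**Choosing eigenbases.** Since $J_\varepsilon$ is connected, its ordered eigenbasis from Section 2.1 forms an orthogonal matrix $W_\varepsilon=[q_\varepsilon,u_1^{J_\varepsilon},\dots,u_{n-1}^{J_\varepsilon}]$. Thus $W_\varepsilon^\top L_\varepsilon W_\varepsilon$ is diagonal with nondecreasing diagonal entries. Ties may be broken arbitrarily. The degrees in $G$ and $H$ are positive, so (1) gives, as $\varepsilon\to0^+$,

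$$L_\varepsilon\to L_0,\qquad R_Gq_\varepsilon\to\frac{D_G^{1/2}\mathbf 1}{\sqrt{v_G+v_H}}=\sqrt{1-\alpha}\;q_G.\tag{8}$$

**Passing to the limit.** The entries of $W_\varepsilon$ lie in $[-1,1]$. Hence every sequence $\varepsilon\to0^+$ has a subsequence along which $W_\varepsilon$ converges, say to $W=[w_0,\dots,w_{n-1}]$. Equalities and weak inequalities survive limits, so $W$ is orthogonal and $W^\top L_0W$ is diagonal with nondecreasing diagonal entries. These entries are the eigenvalues of $L_0$, so

$$W^\top L_0W=\operatorname{diag}(0,0,\beta_1,\dots,\beta_{n-2}),\qquad R_Gw_0=\sqrt{1-\alpha}\;q_G.\tag{9}$$

**Subtracting the zero mode.** Exactly the first $k+1$ diagonal entries in (9) are smaller than $\beta_k$. This follows from $\beta_{k-1}<\beta_k$, or from $0<\beta_1$ if $k=1$. Hence $P=\sum_{i=0}^kw_iw_i^\top$ is the orthogonal projector onto the sum of the eigenspaces of $L_G\oplus L_H$ with eigenvalue below $\beta_k$. Its $G$-block is the corresponding projector for $L_G$, which is $q_Gq_G^\top+\Pi_{r_+}^+(G)$ by the definition of $r_+$. Along the subsequence, therefore,

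$$R_G\Pi_k^+(J_\varepsilon)R_G^\top\to R_G(P-w_0w_0^\top)R_G^\top=q_Gq_G^\top+\Pi_{r_+}^+(G)-(1-\alpha)q_Gq_G^\top.$$

This is the right side of (5). Every sequence $\varepsilon\to0^+$ has a subsequence with this same limit, which proves (5).

**Taking the norm.** In the orthonormal basis $q_G,u_1^G,\dots,u_{n_G-1}^G$, the matrix $\Pi_k^+(G)-\Pi_{r_+}^+(G)-\alpha q_Gq_G^\top$ is diagonal. Its nonzero entries are $-\alpha$ once and $1$ exactly $k-r_+$ times. Its squared Frobenius norm is thus $k-r_++\alpha^2$, which is positive because $r_+\le k-1$. This proves (6). ∎

### A.2 Proof of Proposition 2

Take a sequence $\varepsilon\to0^+$ that realizes the lower limit. The derivation of (9) used no gap, so we may pass to a subsequence with $W_\varepsilon\to W$ satisfying (9).

The vectors $w_0,w_1$ form an orthonormal basis of $\ker L_0$, whose projector has $G$-block $q_Gq_G^\top$. Subtracting the contribution of $w_0$ gives $R_Gw_1w_1^\top R_G^\top=\alpha q_Gq_G^\top$. With $y_i=R_Gw_i$, the matrix inside the norm in (4) therefore tends to

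$$M=\Pi_k^+(G)-\alpha q_Gq_G^\top-\sum_{i=2}^ky_iy_i^\top.$$

For $i\ge2$, the vector $w_i$ is orthogonal to $R_G^\top q_G\in\ker L_0$. Hence $y_i\perp q_G$ and $Mq_G=-\alpha q_G$.

The range of $\Pi_k^+(G)$ has dimension $k$, so it contains a unit vector $x$ orthogonal to the $k-1$ vectors $y_2,\dots,y_k$. This vector is also orthogonal to $q_G$, so $Mx=x$. It follows that $\|M\|_F^2\ge\|Mx\|^2+\|Mq_G\|^2=1+\alpha^2$. ∎

### A.3 A check on four nodes

Consider the example $G=H=K_2$ with unit weights and $k=1$ from Anonymous (2026, Appendix A.3). The $G$-block of $P$ has all entries $1/2$, and $w_0=\frac12(1,1,1,1)^\top$. Subtracting $w_0w_0^\top$ leaves a $G$-block with all entries $1/4$. Thus

$$\lim_{\varepsilon\to0^+}\Delta_1(G,J_\varepsilon)=\left\|\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}-\frac14\begin{bmatrix}1&1\\1&1\end{bmatrix}\right\|_F=\frac{\sqrt5}{2},$$

which agrees with their value.
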